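# The Price of Common Cut Coefficients in Stochastic Integer Programming: Exponential Lower Bounds for Set Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods based on the C³ Theorem of Sen and Higle append the same cut coefficients to every scenario subproblem, so that only right hand sides vary. We show that this requirement can carry an exponential cost. Our bounds concern methods that add rows, but no columns, to the recourse matrix. Each scenario may choose its own disjunctions, multipliers and right hand sides.

We exhibit a fixed recourse vertex packing problem with $N$ binary variables in which fewer than $N$ lift-and-project cuts give the convex hull of any one scenario. Yet for large $N$, any $2^{N^{1/11}}$ common coefficient vectors, used in as many rounds of two-term disjunctive cuts, leave a polynomial gap in almost every scenario. For a random sample of $S\le 2^{N^{1/11}}$ scenarios, with high probability, such a method needs more than $S/N^2$ vectors, even if they are chosen after the sample is seen. Using no sharing at all requires at most $SN$. For each fixed level of the standard linear and semidefinite hierarchies, a second construction gives an exponential separation against cuts of that level. The obstruction disappears if auxiliary columns are allowed.

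## 1. Introduction

A two stage stochastic integer program calls for the solution of a great many integer programs that resemble each other, and decomposition methods try to make work done on one of them count for the others. We consider the model

$$\operatorname*{Max}_{x\in X}\; c^\top x+E[f(x,\tilde\omega)], \tag{1}$$

$$f(x,\omega)=\operatorname{Max}\{g^\top y \mid Wy\le b(\omega)+Bx,\ y\in\{0,1\}^N\}, \tag{2}$$

under the following assumptions.

A1. The set of scenarios $\omega$ is finite.

A2. $W$ and $g$ do not depend on $\omega$, and the linear system in (2) implies $0\le y\le 1$.

A3. Problem (2) is feasible for every $x\in X$ and every $\omega$.

Sen and Higle [2000] observed that a disjunctive cut derived for one pair $(x,\omega)$ becomes valid for any other pair after a change of right hand side. This is their Common Cut Coefficients (C³) Theorem. Their D² algorithm accordingly maintains a single growing recourse matrix for all scenarios. The approach has solved very large instances (Ntaimo and Sen [2005]) and has been combined with branching (Sen and Sherali [2006]). Its convergence theory does not say how much is gained by sharing. Suppose that each scenario, taken alone, can be solved with a few cuts. Can all of them be solved with a few common cuts?

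Counting facets does not settle this question. Finitely many coefficient vectors describe the integer hulls for all right hand sides (Wolsey [1981], Cook, Gerards, Schrijver and Tardos [1986]), and this number can be exponential. But (1) requires only optimal values, and the single common row $g^\top y\le f(x,\omega)$ delivers them. The real cost lies in the intermediate cuts that justify such a right hand side. A lower bound must account for every way of choosing them.

We answer the question in the negative. Our main example is vertex packing in a graph on $N$ vertices that is partitioned at random into $k$ cliques. For large $N$, $3\le k\le N^{1/11}$, and cuts from two-term disjunctions, we prove the following.

- Each scenario is completely convexified by fewer than $N$ lift-and-project cuts of its own (Proposition 7).
- Solving all scenarios requires $N^{\Omega(k)}$ common vectors or $N^{\Omega(k)}$ rounds of cuts (Theorem 8). Enumeration achieves $N^{O(k)}$ for both, so it is optimal up to the constant in the exponent.
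- Suppose that the number of rounds and the size $S$ of a random sample of scenarios are at most $N^{k/260}$. With high probability, the number of common vectors needed to solve the sample lies between $S/N^2$ and $SN$ (Corollary 9).

Thus sharing saves at most a factor polynomial in $N$ over pooling the individual cuts. Moreover, a D² algorithm places every common row in each of its $S$ subproblems, so their total size grows quadratically in $S$ in this range. Theorem 11 shows that no fixed level of the usual convexification hierarchies removes the exponential separation.

The closest earlier results come from proof complexity. If the multipliers are common to all scenarios, the right hand side of a cut is computed from $b(\omega)$ by a monotone real circuit. The lower bounds of Pudlák [1997] and Dash [2005, 2010] then apply, provided that one final row must bound the objective in every scenario. This does not cover D², in which each scenario solves a linear program and so selects its own combination of rows. That freedom leads toward the monotone linear programming circuits of Oliveira and Pudlák [2017]. Recently, Sheshadri [2026] proved exponential lower bounds for general Lovász–Schrijver refutations, including those of clique-coloring formulas. Those bounds concern one derivation for one system. Here each scenario has its own derivation, short derivations exist for all of them, and only the left hand sides must agree. We know of no earlier separation of this kind. The sources of our techniques are listed in the Bibliographic Notes.

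The paper is organized as follows. In §2 we define the class of methods under study. In §3 we prove a covering theorem on which the lower bounds rest. The separations appear in §4, and §5 identifies what must be changed to avoid them.

## 2. Disjunctive Cuts with Common Coefficients

We fix $x$ and absorb $Bx$ into $b(\omega)$. A *$q$-term disjunction* consists of convex sets $H_1,\dots,H_q$ whose union contains $\{0,1\}^N$. A *disjunctive cut* for a polytope $P$ is an inequality valid for every $P\cap H_i$. When the terms are $y_j\le0$ and $y_j\ge1$, it is a *lift-and-project cut* (Balas, Ceria and Cornuéjols [1993]). Our lower bounds use only one property of such cuts.

**Definition:** An inequality is an *$s$-local consequence* of a linear system if there are at most $s$ rows of the system such that every 0-1 vector satisfying those rows satisfies the inequality. ◇◇

**Lemma 1.** *Let $P\subseteq\Re^N$ be defined by a finite linear system.*

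*(i) A cut from a $q$-term disjunction is a $q(N+1)$-local consequence. In particular, an inequality valid for $P$ is an $(N+1)$-local consequence.*

*(ii) Suppose that on $\{0,1\}^N$, the function $\beta-\pi^\top y$ is a finite sum of products $\psi u_1\cdots u_j$. Here $0\le j\le d$, each $u_i$ is the slack of a row, and $\psi$ is a polynomial of degree at most $d-j$ that is nonnegative on $\{0,1\}^N$. Then $\pi^\top y\le\beta$ is a $d(N+1)^d$-local consequence.*

**Proof.** (i) Let $Y_i$ be the set of 0-1 points of $H_i$ that violate the cut. Every point of $\operatorname{conv}(Y_i)$ lies in $H_i$ and violates the cut, so $\operatorname{conv}(Y_i)\cap P=\emptyset$. By Helly's theorem, at most $N+1$ rows suffice to exclude $\operatorname{conv}(Y_i)$. Collect these rows for $i=1,\dots,q$.

(ii) The products lie in a space of functions of dimension at most $(N+1)^d$. By Carathéodory's theorem, $\beta-\pi^\top y$ is a nonnegative combination of at most that many of them. Take the rows that occur in these products. ■

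Part (ii) describes the certificates used at a fixed level of the hierarchies of Sherali and Adams [1990] and Lovász and Schrijver [1991], including their semidefinite versions.

**Definition:** Let $\Pi\subset\Re^N$ be finite. A *$(\Pi,s,\tau)$-convexification* of scenario $\omega$ starts from $Wy\le b(\omega)$ and proceeds for at most $\tau$ rounds. Each round appends finitely many rows $\pi^\top y\le\beta$ with $\pi\in\Pi$. Each of these must be an $s$-local consequence of the system present at the start of the round. ◇◇

Only $\Pi$ is shared among scenarios. We impose no bound on the size of the coefficients, or on the effort spent finding the cuts.

**Remark:** At any fixed $x$, each row generated by the D² algorithm is a cut from a two-term disjunction applied to earlier rows. Convexifying its right hand side with respect to $x$ only weakens it. Hence $j$ such rows form a $(\Pi,2N+2,j)$-convexification with $|\Pi|\le j$. Fixing variables for which one branch is infeasible adds at most $2N$ vectors and $2N$ rounds. ◇◇

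For upper bounds we use a result of Dash [2005], in the form given by Basu, Conforti, Di Summa and Jiang [2020, Theorem 2.1].

**Theorem 2.** *Let $P\subseteq[0,1]^N$ be a polytope. Suppose that a tree with $J$ nodes branches on single variables, and that a given inequality is valid for the linear relaxation at every leaf. Then there is a sequence of at most $J$ lift-and-project cuts after which the inequality is valid for the linear relaxation at the root.*

## 3. Foundations of the Lower Bounds

Let $V$ be the disjoint union of $n$ blocks of $m$ elements each, and suppose that $M=nm\ge10$. A *transversal* contains exactly one element of each block, and a *partial transversal* contains at most one. Let $\mathcal U$ be the set of transversals. In this section, $\omega:V\to\{1,\dots,k\}$ is a uniformly random coloring, with $k\ge2$. Logarithms are to base 2.

In §4, transversals will represent integer points that the cuts must eliminate. A row will be represented by the set of transversals that violate it.

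A *cover* of a family of sets $\mathcal F$ is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$. Its *$p$-weight* is $\sum_{G\in\mathcal G}p^{|G|}$. Let $w_p(\mathcal F)$ be the least $p$-weight of a cover. This quantity is monotone and subadditive in $\mathcal F$. A *$p$-random* set includes each element independently with probability $p$. It contains a member of $\mathcal F$ with probability at most $w_p(\mathcal F)$. Park and Pham [2024, Theorem 1.1] proved the following converse.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set, each of size at most $M$, with $w_p(\mathcal F)>1/2$. If $C_0p\log M\le\rho\le1$, then a $\rho$-random set contains a member of $\mathcal F$ with probability at least $1/2$.*

**Lemma 4.** *Let $\ell$ be a positive integer and $L=C_0\ell\log M$. Let $\mathcal F$ be a family of subsets of $V$ with $w_p(\mathcal F)>1/2$, where $kLp\le1$.*

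*(i) Prescribe a coloring for each member of $\mathcal F$. With probability at least $1-2^{-\ell}$, some member receives its prescribed coloring under $\omega$.*

*(ii) Give each element a nonempty list of colors. Let $\mathcal F_\omega$ consist of the members of $\mathcal F$ all of whose elements receive colors from their lists. With probability at least $1-2^{1-\ell}$, we have $w_{kLp}(\mathcal F_\omega)>1/2$.*

**Proof.** Applying Theorem 3 to $\ell$ independent random sets and taking their union, we see that an $Lp$-random set contains a member of $\mathcal F$ with probability at least $1-2^{-\ell}$. The same holds on any ground set, as long as the members have size at most $M$.

(i) Regard each colored member as a set of (element, color) pairs. This family also has $p$-weight greater than $1/2$. Indeed, we may assume that every set in a cover is contained in a colored member, and forgetting the colors then gives a cover of $\mathcal F$ of no greater weight. Hence, if every pair is selected independently with probability $1/k\ge Lp$, some colored member is selected with probability at least $1-2^{-\ell}$.

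Now replace the independent selections at an element $v$ by one uniformly chosen color. Condition on the choices at all other elements. Since a colored member uses at most one color at $v$, success is either certain, or equivalent to selecting at $v$ a color from some set $I$. The replacement changes the probability of the latter event from $1-(1-1/k)^{|I|}$ to $|I|/k$, which is no smaller. Make this replacement at each element in turn.

(ii) Let $Y$ be a $kLp$-random set, independent of $\omega$. Each element independently belongs to $Y$ and receives a listed color with probability at least $Lp$. Thus $Y$ fails to contain a member of $\mathcal F_\omega$ with probability at most $2^{-\ell}$. Given any $\omega$ with $w_{kLp}(\mathcal F_\omega)\le1/2$, it fails with probability at least $1/2$. The result follows. ■

For $\mathcal A\subseteq\mathcal U$, put $\mathcal A/T=\{Q\setminus T\mid Q\in\mathcal A,\ Q\supseteq T\}$. With $p$ fixed, we call $\mathcal A$ *thick at $T$* if $w_p(\mathcal A/T)>1/2$.

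**Lemma 5.** *Let $\gamma=pm>1$. If $|\mathcal A|>\gamma^{-(r+1)}|\mathcal U|$, then $\mathcal A$ is thick at some partial transversal $T$ with $|T|\le r$.*

**Proof.** Choose $T$ to maximize $p^{-|T|}|\mathcal A/T|$. Comparison with the empty set gives

$$|\mathcal A|\le p^{-|T|}m^{n-|T|}=\gamma^{-|T|}|\mathcal U|,$$

so $|T|\le r$. By maximality, any set $G$ is contained in at most a fraction $p^{|G|}$ of the members of $\mathcal A/T$. Hence every cover has $p$-weight at least one. ■

We next describe the local consistency that our examples will possess.

**Definition:** A *safety rule* declares certain colorings of partial transversals to be *safe*. The empty coloring is safe, and so is every restriction of a safe coloring.

Fix integers $1\le e\le r$. A coloring of a partial transversal $Z$ is *extendable* if it extends to a safe coloring of $Z\cup T'$ whenever $|T'|\le r$ and $Z\cup T'$ is a partial transversal.

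The rule is *$(r,e)$-flexible* if, for each safe coloring of a set $T$ with $|T|\le r$, the elements outside $T$ can be given nonempty lists of colors with the following property. Every colored partial transversal obtained from $T$ by adding at most $e$ elements, colored from their lists, is extendable. ◇◇

Extendable colorings are safe, as one sees by taking $T'=\emptyset$. When $\omega$ is given, we call a set safe or extendable if its coloring by $\omega$ is so.

**Definition:** Let $\Phi$ be a set of real functions on $\mathcal U$, and let $s\ge1$. A *covering sequence* for $\omega$ is a chain $\mathcal R_0\subseteq\dots\subseteq\mathcal R_\tau$ of collections of subsets of $\mathcal U$ such that:

- each member of $\mathcal R_0$ is a cylinder $\{Q\mid Q\supseteq A\}$, where $A$ is a partial transversal that is not safe;
- each member of $\mathcal R_t\setminus\mathcal R_{t-1}$ has the form $\{Q\mid\varphi(Q)>\beta\}$ with $\varphi\in\Phi$, and lies in the union of at most $s$ members of $\mathcal R_{t-1}$.

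The sequence is *complete* if $\mathcal U$ is the union of at most $s$ members of $\mathcal R_\tau$. ◇◇

**Theorem 6 (The Covering Theorem).** *Suppose that the safety rule is $(r,e)$-flexible. Put*

$$\ell=\lceil 11r\log M\rceil,\qquad L=C_0\ell\log M,\qquad \gamma=\frac{m}{k^2L^2(2s)^{1/(e+1)}}. \tag{3}$$

*Let $K$ be a positive integer with $(K+1)^2<\gamma^{r+1}/2$, and fix $\Phi$ with $|\Phi|\le K$. The probability that $\omega$ admits a complete covering sequence with $\tau\le K$ is at most $M^{-5r}$.*

The exponent $1/(e+1)$ in (3) is the essential feature. Our examples have more than $m$ variables, so even the solution of one linear program requires $s>m$.

**Proof.** The hypothesis implies $\gamma>1$. Put $p=\gamma/m$, $p_1=kLp$ and $p_0=1/(kL)$, so that

$$(p_1/p_0)^{e+1}=1/(2s). \tag{4}$$

Thickness refers to $p$. Add the zero function to $\Phi$, and fix a choice of lists for each safe coloring of at most $r$ elements.

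*Step 1: Thresholds that do not depend on $\omega$.* Let $\mathcal U_0=\mathcal U$. For $t=1,\dots,K+1$, proceed as follows. Given $\varphi\in\Phi$ and a partial transversal $T$ with $|T|\le r$, let $\theta_t(\varphi,T)$ be the largest $\theta\in\varphi(\mathcal U)$ for which

$$\{Q\in\mathcal U_{t-1}\mid\varphi(Q)\ge\theta\}$$

is thick at $T$. If there is none, let it be $-\infty$. Say that $\varphi$ *discards* $Q\in\mathcal U_{t-1}$ if $\varphi(Q)>\theta_t(\varphi,T)$ for every $T\subseteq Q$ with $|T|\le r$. Let $\mathcal U_t$ consist of the members of $\mathcal U_{t-1}$ discarded by no function.

The set discarded by $\varphi$ cannot be thick at any $T$ with $|T|\le r$. If it were, choose among its members containing $T$ one, say $Q$, that minimizes $\varphi$. Then $\theta_t(\varphi,T)\ge\varphi(Q)$, a contradiction. By Lemma 5, each pair $(t,\varphi)$ therefore discards at most $\gamma^{-(r+1)}|\mathcal U|$ transversals. There are at most $(K+1)^2$ pairs, so $|\mathcal U_t|>|\mathcal U|/2$ throughout.

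A set $G$ is contained in at most a fraction $m^{-|G|}\le p^{|G|}$ of all transversals. Hence each $\mathcal U_t$ is thick at $\emptyset$, and

$$\theta_t(0,\emptyset)=0\qquad\text{for all } t. \tag{5}$$

*Step 2: Two properties of a typical coloring.* Define

$$\mathcal C(t,\varphi,\beta)=\{T\mid |T|\le r,\ \theta_t(\varphi,T)>\beta\}.$$

For such a family $\mathcal C$ and a partial transversal $Z$, put

$$\mathcal C_Z=\{T'\setminus Z\mid T'\in\mathcal C,\ T'\cup Z\text{ is a partial transversal}\}.$$

Consider the following statements.

(E1) For every such $\mathcal C$ and every extendable $Z$ with $|Z|\le r+e$, if $\mathcal C$ has no safe member then $w_{p_0}(\mathcal C_Z)\le1/2$.

(E2) Let $T$ be safe, let $\theta=\theta_t(\varphi,T)$ be finite, and put $\mathcal F=\{Q\in\mathcal U_{t-1}\mid\varphi(Q)\ge\theta\}/T$. With the lists belonging to the coloring of $T$, we have $w_{p_1}(\mathcal F_\omega)>1/2$.

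Fix $\mathcal C$ and $Z$ with $w_{p_0}(\mathcal C_Z)>1/2$, and condition on an extendable coloring of $Z$. For each member of $\mathcal C_Z$, choose a $T'$ that produces it, and prescribe a coloring that makes $Z\cup T'$ safe. The colors outside $Z$ are still independent and uniform. By Lemma 4(i), this instance of (E1) fails with probability at most $2^{-\ell}$. Similarly, conditioning on the colors of $T$ and applying Lemma 4(ii), an instance of (E2) fails with probability at most $2^{1-\ell}$.

Since $\gamma\le M$, there are at most $M^{2r}$ pairs $(t,\varphi)$. There are at most $2M^r$ sets $T$ and at most $2M^{2r}$ sets $Z$. For each pair, the families $\mathcal C(t,\varphi,\beta)$ are nested, so at most $3M^r$ of them are distinct. Thus (E1) and (E2) hold except with probability

$$\left(6M^{5r}+4M^{3r}\right)2^{-\ell}\le10M^{-6r}\le M^{-5r}.$$

*Step 3: No row passes its threshold.* Fix $\omega$ satisfying (E1) and (E2), and a covering sequence with $\tau\le K$. We prove by induction on $t=1,\dots,\tau+1$ that

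$$\begin{gathered}\text{if }\{Q\mid\varphi(Q)>\beta\}\text{ lies in the union of at most } s \text{ members of }\mathcal R_{t-1},\\ \text{then }\mathcal C(t,\varphi,\beta)\text{ has no safe member.}\end{gathered} \tag{6}$$

For a complete sequence, (6) with $t=\tau+1$, $\varphi=0$ and $\beta=-1$ contradicts (5). The theorem will therefore follow.

Suppose that (6) holds before round $t$ and fails at $t$, with safe member $T$. Let $\mathcal F_\omega$ be the family in (E2). For $R\in\mathcal R_{t-1}$, put

$$\mathcal F(R)=\{F\in\mathcal F_\omega\mid F\cup T\in R\}.$$

Since $\theta_t(\varphi,T)>\beta$, the family $\mathcal F_\omega$ is the union of at most $s$ of the $\mathcal F(R)$. We show that each nonempty $\mathcal F(R)$ has a cover of $p_0$-weight at most one whose members all have size at least $e+1$. By (4), such a cover has $p_1$-weight at most $1/(2s)$. This gives $w_{p_1}(\mathcal F_\omega)\le1/2$, contrary to (E2).

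First let $R$ be the cylinder of a set $A$ that is not safe. Then $A\cup T$ is a partial transversal, and $A\setminus T$ is colored from the lists. If $|A\setminus T|\le e$, flexibility would make $A\cup T$ safe, and hence $A$ too. So the single set $A\setminus T$ is the required cover.

Otherwise, $R=\{Q\mid\varphi'(Q)>\beta'\}$ was introduced in some round $t'<t$. By induction, $\mathcal C=\mathcal C(t',\varphi',\beta')$ has no safe member. For $F\in\mathcal F(R)$, the transversal $F\cup T$ lies in $R\cap\mathcal U_{t'}$. Since $\varphi'$ did not discard it, it contains a member of $\mathcal C$.

Begin with the cover $\{\emptyset\}$ of $\mathcal F(R)$, whose weight is one. While the cover has a member $G$ with $|G|\le e$, do the following. If no member of $\mathcal F(R)$ contains $G$, delete $G$. Otherwise $Z=T\cup G$ is extendable, by flexibility. By (E1), $\mathcal C_Z$ has a cover $\mathcal G_Z$ of $p_0$-weight at most $1/2$. Its members are nonempty and may be taken disjoint from $Z$. Replace $G$ by the sets $G\cup G'$ with $G'\in\mathcal G_Z$.

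This replacement does not increase the weight. It also preserves the covering property: if $F\in\mathcal F(R)$ contains $G$, then $F\cup T$ contains some $T'\in\mathcal C$, and so $F$ contains $T'\setminus Z\in\mathcal C_Z$. Each replacement produces strictly larger sets, so the process ends with the required cover. ■

## 4. Algorithmic Consequences

To apply Theorem 6, we associate a 0-1 vector $y(Q)$ with each transversal. We arrange that, for each row of $Wy\le b(\omega)$, the set of violating transversals is either empty or the cylinder of a set that is not safe. Let $\Phi$ consist of the functions $Q\mapsto\pi^\top y(Q)$ for $\pi\in\Pi$.

The nonempty sets of violating transversals in a $(\Pi,s,\tau)$-convexification then form a covering sequence. If the final system has an $s$-local consequence that is violated by every $y(Q)$, this sequence is complete.

### 4.1 Stochastic Vertex Packing

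Give each of $N$ vertices an independent, uniformly random color $\omega(v)\in\{1,\dots,k\}$. Put $b_{uv}(\omega)=1$ if $\omega(u)=\omega(v)$, and $b_{uv}(\omega)=2$ otherwise. The scenario subproblem is

$$\begin{aligned} f(\omega)=\operatorname{Max}\ &\textstyle\sum_v y_v\\ \text{s.t. }\ &y_u+y_v\le b_{uv}(\omega)\qquad\forall\,u<v,\\ &0\le y\le1,\quad y\text{ integer}.\end{aligned} \tag{7}$$

Only the right hand side is random. The value $f(\omega)$ is the number of colors that occur, and is at most $k$.

**Proposition 7.** *(i) For each $\omega$, fewer than $N$ lift-and-project cuts yield the convex hull of the feasible set of (7).*

*(ii) There is a set of at most $(N+1)^{k+1}$ common vectors with which $N$ rounds of lift-and-project cuts yield the LP value $f(\omega)$ in every scenario.*

**Proof.** (i) Let $v_1,v_2,\dots$ be a color class. The inequality $y_{v_1}+\dots+y_{v_j}\le1$ is a given row when $j\le2$. For larger $j$ it follows from its predecessor by the disjunction on $y_{v_j}$, since $y_{v_j}=1$ forces the other variables of the class to zero. The resulting polytope is a product of simplices, and so is integral.

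(ii) For a binary string $\sigma$ of length $j$, let $d_\sigma(y)$ be the affine function that equals $\sum_{i\le j}|y_i-\sigma_i|$ on the unit cube. Consider the row

$$\textstyle\sum_v y_v-N\,d_\sigma(y)\le f(\omega), \tag{8}$$

whose coefficients do not depend on $\omega$.

If two of the ones in $\sigma$ have the same color, then $d_\sigma\ge1$ on the linear relaxation, so (8) is already valid. It is also valid if $\sigma$ has length $N$ and is feasible, because then $\sum_v y_v\le f(\omega)+d_\sigma(y)$. This accounts for all strings that have length $N$ or more than $k$ ones.

For each of the remaining strings, of which there are at most $N(N+1)^k$, row (8) follows from the rows for $\sigma0$ and $\sigma1$ by the disjunction on $y_{j+1}$. Append these rows in order of decreasing length. The empty string gives $\sum_v y_v\le f(\omega)$. ■

Our main result shows that common cuts cannot do substantially better than the enumeration in part (ii).

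**Theorem 8.** *Let $0<\delta\le1$, and let $N$ be sufficiently large in terms of $\delta$. Suppose that the integers $3\le k<n$ and $s\ge N+1$ satisfy*

$$s\,n^2k^8\le N^{2-\delta}, \tag{9}$$

*and put $K=\lfloor N^{\delta k/13}\rfloor$. Say that $\Pi$* serves *$\omega$ if some $(\Pi,s,K)$-convexification of (7) has an $s$-local consequence $\sum_v y_v\le\beta$ with $\beta<n$.*

*Then any fixed $\Pi$ with $|\Pi|\le K$ serves $\omega$ with probability at most $N^{-k}$. In a scenario that is not served, every $(\Pi,s,K)$-convexification has LP value at least $n$, although $f(\omega)\le k$.*

**Proof.** Choose $n$ disjoint blocks of $m=\lfloor N/n\rfloor$ vertices, so that $N/2\le M\le N$. Let $y(Q)$ be the incidence vector of $Q$. Its objective value is $n$.

Call a coloring safe if its colors are distinct. A row of (7) is violated either by no transversal, or by exactly those containing a particular pair with equal colors.

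Put $r=\lfloor(k-1)/2\rfloor$ and $e=1$. Given a safe $T$ with $|T|\le r$, let every list consist of the colors not used on $T$. Adding one element with a listed color keeps the colors distinct. Any $r$ further elements can then be given new colors, since $2r+1\le k$. The rule is therefore $(r,1)$-flexible.

In (3) we have $L=O(k\log^2N)$. By (9), for an absolute constant $C$ and large $N$,

$$\gamma\ \ge\ \frac{N}{C\,n\,k^4\sqrt s\,\log^4N}\ \ge\ \frac{N^{\delta/2}}{C\log^4N}\ \ge\ N^{\delta/3}.$$

Since $r+1\ge k/2$, it follows that

$$(K+1)^2\le4N^{2\delta k/13}<\tfrac12N^{\delta k/6}\le\tfrac12\gamma^{r+1}$$

for large $N$. By Theorem 6, $\omega$ is served with probability at most $M^{-5r}\le N^{-4r}\le N^{-k}$.

Finally, if the LP value is $\beta<n$, then $\sum_v y_v\le\beta$ is an $s$-local consequence by Lemma 1(i), and so $\omega$ is served. ■

For two-term disjunctions, take $s=2N+2$ and $\delta=1/20$. For large $N$, condition (9) holds whenever $k\le N^{1/11}$ and $n\le N^{1/10}$. At the largest such values, $K\ge2^{N^{1/11}}$, and the LP value remains too large by a factor of order $N^{1/110}$.

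At the other extreme, with $n$ and $k$ fixed, (9) permits $s$ of order $N^{2-\delta}$. Each right hand side may then be obtained by solving exactly an integer program with that many rows. The original problem has only $O(N^2)$ rows.

An algorithm chooses its cuts after seeing the scenarios. The next result allows for this.

**Corollary 9.** *Under the hypotheses of Theorem 8, draw $S\le K$ scenarios independently. With probability at least $1-2^{1-N^2}$, every nonempty set $\Pi$ serves fewer than $N^2|\Pi|$ of them.*

**Proof.** The assertion is trivial if $|\Pi|>K$. Whether $\Pi$ serves $\omega$ depends only on the orderings, with ties, that its members induce on $\{0,1\}^N$. Such an ordering is determined by the signs of $\pi^\top z$ for $z\in\{-1,0,1\}^N$. An arrangement of $H$ hyperplanes in $\Re^N$ has at most $(2H+1)^N$ faces, so there are at most $(2\cdot3^N+1)^N\le2^{2N^2}$ orderings.

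Thus sets of size $j$ fall into at most $2^{2N^2j}$ types. By Theorem 8 and the inequality $S\le N^{k/2}$, a given type serves at least $N^2j$ sampled scenarios with probability at most

$$(SN^{-k})^{N^2j}\le2^{-3N^2j}.$$

Sum over the types and over $j\ge1$. ■

Solving the whole sample therefore takes more than $S/N^2$ common vectors. Pooling the cuts of Proposition 7(i) solves it with at most $SN$ vectors.

**Remark:** To see the effect on a two stage problem, take $k=\lfloor N^{1/11}\rfloor$, $n=6k$, $s=2N+2$ and $\delta=1/20$. Introduce one binary first stage variable $x$ with cost $2k$, add the constraints $y_v\le x$, and give the sampled scenarios equal probabilities. The decision $x=0$ has value zero, and $x=1$ has value at most $-k$.

Suppose that the event in Corollary 9 occurs, and that the D² algorithm has generated at most $S/(2N^2)-2N$ rows. Then fewer than half of the scenarios are served, so the linear subproblems still assign $x=1$ a value greater than $k$. They rank the two decisions incorrectly, however the cuts were selected. ◇◇

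### 4.2 On Stronger Convexifications

Semidefinite relaxations imply the clique inequalities of (7), so one might hope that stronger cuts would make sharing efficient. To rule this out, we replace a vertex color by a label that depends on several colors. The label must have low degree, which keeps individual scenarios easy. It must also remain undetermined when many colors are fixed.

**Lemma 10.** *For every $d\ge1$ there are positive integers $\nu\ge\Delta$ and $e$, with $e+1\ge2d(\Delta+1)$, such that for every $k\ge2$ there is a map $\Gamma:\{1,\dots,k\}^\nu\to\{1,\dots,k\}$ with the following properties.*

*(i) The indicator of each value of $\Gamma$ is a sum of real functions of at most $\Delta$ arguments each.*

*(ii) After any $e$ or fewer arguments are fixed, $\Gamma$ can still take every value.*

**Proof.** On sign vectors, the function of Ambainis [2006],

$$\alpha(z)=\tfrac12(z_1z_2+z_2z_3+z_3z_4-z_1z_4),$$

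takes the values $\pm1$. It remains nonconstant when any two inputs are fixed. Indeed, fixing $z_1,z_3$ leaves $\pm z_2$ or $\pm z_4$, and fixing $z_2,z_4$ leaves $\pm z_1$ or $\pm z_3$. Fixing any other pair leaves a nonzero quadratic term.

Let $\alpha_h$ be the $h$-fold composition of $\alpha$, with $4^h$ inputs and degree at most $2^h$. It remains nonconstant when fewer than $3^h$ inputs are fixed. This follows by induction, because at most two of its four subfunctions can have $3^{h-1}$ or more fixed inputs.

Take $2h$ disjoint copies of $\alpha_h$, converting each color $c$ to the sign $(-1)^c$. Use their outputs as the address of one of $4^h$ further arguments, and let $\Gamma$ return that argument. Then $\nu=(2h+1)4^h$, and (i) holds with $\Delta=2h\,2^h+1$.

Put $e=3^h-1$. After at most $e$ arguments are fixed, every address is still attainable, and some addressed argument is free. This gives (ii). Finally, $(e+1)/(\Delta+1)\to\infty$ as $h\to\infty$. ■

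**Theorem 11.** *For every integer $d\ge2$ there are $c>0$ and fixed recourse problems with arbitrarily many binary variables $N$ that have the following properties. The implied constants depend on $d$.*

*(i) $W$ has $N^{O(1)}$ rows and entries in $\{-1,0,1\}$, and $f(\omega)=-1$ for every $\omega$.*

*(ii) In each scenario, $N^{O(1)}$ lift-and-project cuts yield the LP value $-1$.*

*(iii) Fix any $\Pi$ and $\tau$ with $|\Pi|,\tau\le2^{N^c}$. With probability at least $1-2^{-N^c}$, every $(\Pi,N^d,\tau)$-convexification has LP value $0$.*

By Lemma 1, a suitable choice of $d$ covers cuts from any fixed level of the hierarchies in §2, and from disjunctions with any fixed polynomial number of terms.

**Proof.** Take $\nu,\Delta,e,\Gamma$ from Lemma 10. Let $k$ be large and $m=k^{10}$. Form $k+1$ *items*, each consisting of $\nu$ blocks of size $m$. A scenario is a uniformly random coloring of all the elements. A transversal assigns to each item a *label*, namely $\Gamma$ applied to the colors of the $\nu$ elements chosen in that item.

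Introduce a variable $y_0$, and a variable $y_A$ for every nonempty partial transversal $A$ of size at most $\Delta$ that lies within one item. Write $y_v$ for $y_{\{v\}}$. Then $m\le N\le m^{\Delta+1}$ for large $k$. Maximize $-y_0$ subject to $0\le y\le1$ and the following rows.

- In each block, the variables $y_v$ sum to one.
- For each variable $y_A$, we require $y_A\le y_v$ for all $v\in A$, and $y_A\ge\sum_{v\in A}y_v-|A|+1$.
- For each pair of items, and each set $A$ that chooses one element from each of their $2\nu$ blocks,

$$\sum_{v\in A}y_v-y_0\ \le\ \begin{cases}2\nu-1&\text{if $A$ gives the two items the same label,}\\ 2\nu&\text{otherwise.}\end{cases} \tag{10}$$

Integer solutions of the first two groups of rows encode transversals, with $y_A=1$ exactly when $A\subseteq Q$. Any transversal is feasible with $y_0=1$. None is feasible with $y_0=0$, since there are $k+1$ items and $k$ labels. This proves (i).

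For (ii), fix $\omega$. By Lemma 10(i), there are linear forms $\lambda_{ia}(y)$ in the variables of item $i$ that, on encoded transversals, indicate whether item $i$ has label $a$. A branching tree with $O(m^\nu)$ nodes fixes all the variables of one item at each nonempty leaf. Applying Theorem 2 to trees for one item and for two items, we derive

$$\sum_{a=1}^k\lambda_{ia}(y)\ge1,\qquad \lambda_{ia}(y)+\lambda_{ja}(y)\le1+y_0\quad(i\ne j). \tag{11}$$

Next we derive, for $j=2,\dots,k+1$ in turn,

$$\sum_{i\le j}\lambda_{ia}(y)\le1+ky_0. \tag{12}$$

The case $j=2$ follows from (11). For larger $j$, use the tree for item $j$. At a leaf with $\lambda_{ja}=0$, the preceding inequality applies. At a leaf with $\lambda_{ja}=1$, (11) gives $\lambda_{ia}\le y_0$ for all $i<j$. In either case (12) holds.

Summing (12) over $a$ with $j=k+1$, and using (11), gives $k+1\le k+k^2y_0$. The branch $y_0\le0$ is now infeasible, so $y_0\ge1$ is a lift-and-project cut. In all, we have used $O(k^3m^{2\nu})=N^{O(1)}$ cuts.

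For (iii), let $y(Q)$ encode $Q$ with $y_0=0$. A colored partial transversal fixes some arguments of $\Gamma$ in each item that it meets. Call it safe if the remaining arguments can be completed so that these items have distinct labels. The only rows that $y(Q)$ can violate are those in the first case of (10), and their sets $A$ are not safe.

Put $r=\lfloor(k-e)/2\rfloor$, which is at least $e$ for large $k$. Given a safe $T$ with $|T|\le r$, choose completions with distinct labels. For each block of an item met by $T$, let the lists contain only the color that the completion assigns to that block. In all other items, allow every color.

Let $Z$ be a partial transversal obtained by adding at most $e$ elements with listed colors. The chosen completions remain available. Every other item has at most $e$ fixed arguments, so it can still take any label by Lemma 10(ii). If $|T'|\le r$, then $Z\cup T'$ meets at most $2r+e\le k$ items. When this union is a partial transversal, those items can therefore be completed with distinct labels. Hence the rule is $(r,e)$-flexible.

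With $s=N^d\le m^{d(\Delta+1)}$, we have $(2s)^{1/(e+1)}\le2\sqrt m=2k^5$. Also $L=O(k\log^2k)$. Thus (3) gives $\gamma=\Omega(k/\log^4k)$, and Theorem 6 applies with $K=\lfloor2^{k/5}\rfloor$ for large $k$.

A negative LP value would give an $(N+1)$-local consequence $-y_0\le\beta<0$, which every $y(Q)$ violates. The probability that this is possible is at most $M^{-5r}\le2^{-k}$. Since $N\le k^{10(\Delta+1)}$, the choice $c=1/(11(\Delta+1))$ proves (iii). ■

## 5. Extensions and Conclusions

Our lower bounds limit the number of rounds and forbid new columns. Neither restriction can simply be dropped.

For the first, consider (7) with the single vector $\pi_v=2^N+2^{v-1}$. It assigns distinct values to the 0-1 points, ordering them by cardinality first. Start with a right hand side that admits every point. If the highest remaining point has more than $k$ ones, it violates a row of (7). Lowering the right hand side to exclude that point is then a 2-local step. Within $2^N$ rounds, $\sum_v y_v\le k$ becomes a 1-local consequence. A single right hand side can thus record the progress of an entire enumeration.

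The second restriction has a constructive side. Auxiliary columns allow each scenario to use its own cuts while the recourse matrix stays fixed.

**Proposition 12.** *Given positive integers $N$, $K$ and $h$, there is a fixed matrix with $O(KNh)$ rows and auxiliary continuous columns that has the following property. For any $K$ inequalities in $y\in[0,1]^N$ with integer coefficients of absolute value less than $2^h$, some right hand side makes the projection of the system onto $y$ equal to their solution set.*

**Proof.** For an inequality $\pi^\top y\le\beta$, write $\pi_j+2^h=\sum_{i=0}^h2^i\epsilon_{ji}$ with binary digits $\epsilon_{ji}$. In addition to $0\le y\le1$, impose

$$z_{ji}\ge0,\qquad y_j-z_{ji}\le1-\epsilon_{ji},\qquad \sum_{j,i}2^iz_{ji}-2^h\sum_jy_j\le\beta.$$

The data $(\pi,\beta)$ appear only on the right. The least feasible value of $z_{ji}$ is $\epsilon_{ji}y_j$, so the projection is given by $\pi^\top y\le\beta$. Use $K$ copies of this system. ■

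For (7), this yields one matrix with $O(N^2)$ rows and columns that represents the convex hull in every scenario. By contrast, appending rows alone can require exponentially many cuts just to obtain the optimal values.

To summarize, fixed recourse guarantees that cuts can be translated between scenarios, but it does not guarantee that the translated cuts are useful. In the worst case, the number of common cuts grows in proportion to the number of scenarios, up to a factor polynomial in $N$, until it is exponentially large. These results do not conflict with the success of D² on particular models. Two questions remain open: which recourse matrices admit small common families, and whether the separation can be raised to $2^{\Omega(N)}$.

**Bibliographic Notes.** The proof of Theorem 6 follows the approximation method of Razborov [1985]. Discarding a few exceptional points from a nested family of sets is adapted from Garg, Göös, Kamath and Sokolov [2018]. The use of sunflower-type estimates in this setting comes from Lovett, Meka, Mertz, Pitassi and Zhang [2022]. Lemma 4(i) is a form of the colorful sunflower argument of de Rezende and Vinyals [2025], who obtain $N^{\Omega(k)}$ monotone circuit bounds for cliques. Jukna [1999] treats monotone real gates of growing fan-in, and Filmus, Hrubeš and Lauria [2016] study semantic inference between inequalities. Composing functions of low degree, as in Lemma 10, goes back to Nisan and Wigderson [1995]. We claim no novelty for Lemma 1. The additional ingredient here is the combination of color lists with the repeated refinement of covers in Step 3. It permits more premises per inference than there are variables, in problems whose individual scenarios are easy.
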